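\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[left=3cm,right=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\Sk}{\mathcal S_k}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Res}{Res}
\allowdisplaybreaks

\begin{document}

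\title[Exact rates for ReLU$^k$-networks and the Dirichlet Laplacian]{Approximating harmonic functions by ReLU$^k$-networks with bounded coefficients: The exact exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A harmonic function on a half-space whose boundary values are a shallow ReLU$^k$-network need not lie in the ReLU$^k$-Barron space, but its distance to the Barron ball of radius $s$ is known to decay exponentially in $s$. We determine the rate. For the boundary values $\max\{x_1,0\}^k$, the distance in $W^{m,p}$ is bounded from above and below by constant multiples of $\exp\big(-\pi\,2^{-k}(k-m+2/p)\,s\big)$, for all $k\geq1$ and all $m,p$ for which the solution is in $W^{m,p}$. This is also the worst-case rate over boundary data of unit Barron norm in every dimension. For general logarithmic boundary singularities in the plane, we express the exponent through the nuclear norm of a polynomial. For ReLU activation, a second hidden layer exactly doubles the exponent, and further layers do not increase it.
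\end{abstract}

\maketitle

\section{Introduction}

Neural solvers for partial differential equations, such as the Deep Ritz method \cite{EY18} and physics-informed neural networks \cite{RPK19}, estimate an energy from finitely many sample points. The usual bounds on the sampling error grow with the size of the coefficients of the network. An error analysis therefore needs to know how well the solution can be approximated by networks whose coefficients have a given size.

For a shallow network $\sum_i a_i\,\sigma_k(w_i\cdot x+b_i)$ with activation $\sigma_k(t)=\max\{t,0\}^k$, size is measured by $\sum_i|a_i|(|w_i|+|b_i|)^k$. In the limit of infinite width, this quantity becomes the norm of the Barron space $\B_k$, a concept which goes back to \cite{Bar93}. We study the error of best approximation
\begin{equation}\label{eq error}
E(u,s)=\inf\big\{\|u-f\|_{W^{m,p}(\Omega)} : \|f\|_{\B_k(\Omega)}\leq s\big\}
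\end{equation}
on a half-ball $\Omega=B_R^+$, where $u$ solves
\begin{equation}\label{eq pde}
\Delta u=0\quad\text{in }\R^d_+,\qquad u=g\quad\text{on }\partial\R^d_+
\end{equation}
for some $g\in\B_k$. The basic example is $d=2$ and $g=\sigma_k$, with the solution
\begin{equation}\label{eq uk}
u_k(x,y)=\Big(\frac12+\frac1\pi\arctan\frac xy\Big)\Re z^k-\frac1\pi\log|z|\,\Im z^k,\qquad z=x+iy .
\end{equation}

Regularity and approximation results in spaces of Barron type are available for elliptic equations on the whole space \cite{CLL21,CHYZ26} and on cubes with homogeneous boundary conditions \cite{CH25}. E and Wojtowytsch \cite{EW20b} observed that Barron boundary values do not force a harmonic function to be Barron.

The closest earlier works are \cite{VW24} and \cite{Woj26}. Vaishampayan and Wojtowytsch \cite{VW24} derive \eqref{eq uk} and show that $u_k\notin\B_k$. For $k\geq2$, their Theorem 3.11 provides approximants of Barron norm at most $C|\log\eps|$, with errors of order $\eps^2$ in $L^p$ and, up to a logarithm in one case, $\eps^{2/p}$ for the first and second derivatives. Wojtowytsch \cite{Woj26} treats $k=1$ on half-spaces and rectangles. He also notes that $u_1$ is not Lipschitz continuous, so that deeper ReLU networks of bounded norm cannot represent it either.

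Neither article identifies the constant in front of $|\log\eps|$. Their estimates thus state that $E(u_k,s)\leq Ce^{-\gamma s}$ for \emph{some} $\gamma>0$, in a range of $m$ and $p$. Neither gives a lower bound for $E(u_k,s)$. The first and third of the following questions are raised, the third in more general terms, in \cite[Section 4]{VW24}.
\begin{enumerate}
\item Are there matching upper and lower bounds for $E(u_k,s)$, and what is the exponent $\gamma_{k,m,p}$?
\item How does the exponent depend on the boundary data, the dimension and the equation?
\item What changes for networks with more than one hidden layer?
\end{enumerate}
Our answer to the first question is that
\begin{equation}\label{eq main}
c\,e^{-\gamma s}\leq E(u_k,s)\leq C\,e^{-\gamma s}\quad\text{for all }s\geq0,\qquad\text{where}\quad \gamma=\gamma_{k,m,p}=\frac{\pi}{2^k}\Big(k-m+\frac2p\Big).
\end{equation}
This holds whenever $\gamma>0$, which is the case precisely if $u_k\in W^{m,p}(\Omega)$. The two bounds differ only by a constant factor. For large $s$, the rate is attained by approximants with the exact boundary values, and also by approximants which are exactly harmonic (Corollary \ref{cor uk}).

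Concerning the second question, \eqref{eq main} is the worst-case rate over all $g$ of unit Barron norm in every dimension (Theorem \ref{thm data}). In the plane, it is a special case of our main result, Theorem \ref{thm main}. For a function $P\log|z|+H$, with a polynomial $P$ and a function $H$ which are both $k$-homogeneous, the exponent is $(k-m+2/p)/(2\|P\|_*)$. Here $\|P\|_*$ is the nuclear norm of $P$. This covers Neumann and clamped plate problems as well.

We answer the third question for ReLU activation. With two or more hidden layers and path norm at most $s$, the error is of exact order $e^{-2\gamma s}$. No class of $s$-Lipschitz functions achieves a better order (Theorem \ref{thm depth}).

The lower bound is a quantitative form of the slicing argument of \cite{VW24}, in the spirit of the one-dimensional theory of \cite{SESS19}. Along a line close to the boundary, a suitable $k$-th derivative of $u_k$ rises and then falls by a logarithmic amount, while that of a single neuron is monotone. The main work is to attain the resulting constant. For this, almost all of the mass of the network must lie near finitely many directions, and yet its error must be concentrated near a point rather than along lines. We construct such networks explicitly in Proposition \ref{prop network} and evaluate them by the residue theorem.

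Section \ref{sec background} collects facts about Barron spaces, nuclear norms and logarithmic singularities. The results are stated and proved in Section \ref{sec rates}, and Section \ref{sec open} lists some remaining problems. The proof of one technical lemma is given in the appendix.

\subsection{Concepts and Notation}
We write $x=(\hat x,x_d)$ for points in $\R^d$, $\R^d_+=\{x_d>0\}$, and $B_\rho^+=B_\rho\cap\R^d_+$, where $B_\rho$ is the open ball of radius $\rho$ about the origin. In the plane we write $X=(x,y)$, $z=x+iy$, $r=|X|$ and $\omega_\phi=(\cos\phi,\sin\phi)$. The open upper half of the complex plane is $\CC_+$.

Throughout, $k\geq1$ and $m\geq0$ are integers, $p\in[1,\infty]$, $R\geq1$, and
\[
\Omega=B_R^+,\qquad \kappa=k-m+\frac2p .
\]
The dimension is $d=2$ unless stated otherwise. We use the norm $\|f\|_{W^{m,p}}=\sum_{j\leq m}\|\nabla^jf\|_{L^p}$ with the Euclidean norm on tensors, and set it to $+\infty$ if $f\notin W^{m,p}$. The constants $c,C>0$ may change from line to line. They do not depend on $\eps$ or $s$ unless we say so.

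\section{Barron spaces and logarithmic singularities}\label{sec background}

\subsection{Barron norms}
For a signed measure $\mu$ on $\R^d\times\R$ with $\int(|w|+|b|)^k\d|\mu|<\infty$, let $f_\mu(x)=\int\sigma_k(w\cdot x+b)\d\mu(w,b)$. For $U\subseteq\R^d$, set
\[
\|f\|_{\B_k(U)}=\inf\Big\{\int\big(|w|+|b|\big)^k\d|\mu| : f=f_\mu\text{ on }U\Big\}.
\]
This is the norm of \cite[Definition 2.3]{VW24}, with the outer weight absorbed into the measure.

By homogeneity it suffices to use measures on the compact set $\Sigma=\{|w|+|b|=1\}$. Weak-$*$ compactness then shows that the infimum is attained. It also shows that the unit ball of $\B_k(\Omega)$ is the closed convex hull in $C^0(\overline\Omega)$ of the functions $\pm\sigma_k(w\cdot x+b)$ with $(w,b)\in\Sigma$. In particular, the triangle inequality in $\B_k(\Omega)$ extends to integrals. Directly from the definition,
\begin{equation}\label{eq scaling}
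\|\rho^kf(\cdot/\rho)\|_{\B_k(\R^2)}\leq\|f\|_{\B_k(\R^2)}\quad(0<\rho\leq1),\qquad
\|f(\cdot+Z)\|_{\B_k(U)}\leq(1+|Z|)^k\|f\|_{\B_k(U+Z)} .
\end{equation}
We need two sources of Barron functions.

\begin{lemma}\label{lem blocks}
\begin{enumerate}
\item For each $\rho>0$ there is a constant $C$ such that $\|f\|_{\B_k(\R^2)}\leq C\|f\|_{C^{k+4}}$ for all $f\in C_c^\infty(B_\rho)$.
\item If $H\in C^\infty\big(\overline{\R^2_+}\setminus\{0\}\big)$ is positively homogeneous of degree $k$, then $H\in\B_k(\R^2_+)$.
\end{enumerate}
\end{lemma}

The first part is the Radon inversion argument of \cite{OWSS20,MSX24}. The second follows the reduction to one dimension in \cite[Lemmas 2.10 and 2.13]{VW24}. Both are proved in Appendix \ref{app blocks}.

\begin{definition}
For families of functions indexed by small $\eps>0$, we write $f_\eps\simeq g_\eps$ if
\[
\limsup_{\eps\to0}\|f_\eps-g_\eps\|_{\B_k(\Omega)}<\infty .
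\]
\end{definition}

By Lemma \ref{lem blocks}(1) and a cut-off, $f_\eps\simeq0$ whenever $f_\eps$ is smooth and bounded in $C^{k+4}$ on a fixed neighborhood of $\overline\Omega$.

\subsection{The nuclear norm of a polynomial}
By a \emph{form} we mean a real homogeneous polynomial of degree $k$ on $\R^2$. The powers $(\omega\cdot X)^k$ span the space of forms, and the nuclear norm of a form is
\[
\|P\|_*=\min\Big\{\sum_{j=1}^n|c_j| : n\in\N,\ P(X)=\sum_{j=1}^nc_j\,(\omega_j\cdot X)^k,\ |\omega_j|=1\Big\}.
\]
The minimum exists because the convex hull of a compact set in finite dimension is compact. The following facts are known. We refer to \cite{FL18} for nuclear norms and to \cite{AKU20} for the extremal properties of $\Re z^k$.

\begin{lemma}\label{lem nuclear}
\begin{enumerate}
\item For every form $P$ there is a form $Q$ such that $|Q(w)|\leq|w|^k$ for all $w\in\R^2$ and $Q(\partial)P=k!\,\|P\|_*$.
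\item $\|\Re z^k\|_*=\|\Im z^k\|_*=2^{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every linear functional on the space of forms can be written as $P\mapsto Q(\partial)P/k!$ with a form $Q$, and it maps $(\omega\cdot X)^k$ to $Q(\omega)$. Its dual norm is thus $\max_{|\omega|=1}|Q(\omega)|$, and (1) follows from the Hahn--Banach theorem.

Expanding the powers of $\omega_\phi\cdot X=(e^{-i\phi}z+e^{i\phi}\bar z)/2$, we obtain
\[
\Re z^k=\frac{2^{k-1}}k\sum_{j=0}^{k-1}(-1)^j(\omega_{\pi j/k}\cdot X)^k .
\]
Hence $\|\Re z^k\|_*\leq2^{k-1}$. The functional given by $Q=\Re z^k$ has norm one. Since $Q(\omega_{\pi j/k})=(-1)^j$, it takes the value $2^{k-1}$ on this sum, so equality holds. Finally, $\Im z^k$ is a rotation of $\Re z^k$.
\end{proof}

\subsection{Logarithmic singularities and their regularization}

\begin{definition}
The class $\Sk$ consists of the functions $v=P\log r+H$ on $\overline{\R^2_+}$, where $P$ is a form and $H$ is as in Lemma \ref{lem blocks}(2). We set $v(0)=0$.
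\end{definition}

For example, $u_k\in\Sk$ with $P=-\frac1\pi\Im z^k$. Every $v\in\Sk$ satisfies $|\nabla^jv|\leq C_jr^{k-j}(1+|\log r|)$, and its derivatives of order $j>k$ are homogeneous of degree $k-j$. With $Q$ as in Lemma \ref{lem nuclear}(1), the product rule gives
\begin{equation}\label{eq Qv}
Q(\partial)v=k!\,\|P\|_*\log r+H_0,
\end{equation}
where $H_0$ is bounded and homogeneous of degree zero.

It follows that $v\in W^{m,p}(\Omega)$ if $\kappa>0$. The converse holds for $P\neq0$. Indeed, \eqref{eq Qv} is then neither bounded nor in $H^1(\Omega)$, while for $\kappa\leq0$ the space $W^{m,p}(\Omega)$ embeds into $W^{k,\infty}(\Omega)$ or $H^{k+1}(\Omega)$.

Fix $\ell\in C^\infty([0,\infty))$ which is constant on $[0,1/2]$ and equals $\log r$ for $r\geq1$. For $0<\eps\leq1$, let
\[
\ell_\eps(X)=\log\eps+\ell(|X|/\eps).
\]
This function is smooth on $\R^2$ and equals $\log r$ outside $B_\eps$. It takes the place of $\frac12\log(r^2+\eps^2)$ in \cite{VW24}. The next lemma shows that smoothing the singularity and moving it out of the domain are equivalent up to a bounded Barron norm.

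\begin{lemma}\label{lem shift}
Let $v=P\log r+H\in\Sk$. Then $\|P\ell_\eps\|_{\B_k(\Omega)}\leq C(1+|\log\eps|)$. If $Z_\eps$ converges to a point of $\R^2_+$ as $\eps\to0$, then
\[
v(\cdot+\eps Z_\eps)\simeq P\ell_\eps .
\]
\end{lemma}

\begin{proof}
The function $h(X)=(1-r\ell'(r))P(X)$ is smooth and vanishes outside $B_1$. We have $\rho\,\partial_\rho(P\ell_\rho)=\rho^kh(\cdot/\rho)$, so
\begin{equation}\label{eq scales}
P\ell_\eps=P\ell_1-\int_\eps^1\rho^k\,h(\cdot/\rho)\,\frac{\d\rho}\rho .
\end{equation}
By Lemma \ref{lem blocks}(1) and \eqref{eq scaling}, the functions $\rho^kh(\cdot/\rho)$ are bounded in $\B_k(\Omega)$. This proves the first claim. It also shows that $P\ell_{c\eps}\simeq P\ell_\eps$ for fixed $c\in(0,1)$.

Choose $c\in(0,1)$ such that $Z_\eps\cdot e_2\geq c$ and $|Z_\eps|\leq1/c$ for small $\eps$. Then $|X+\eps Z_\eps|\geq c\eps$ for $X\in\Omega$, and so $v(\cdot+\eps Z_\eps)=(H+P\ell_{c\eps})(\cdot+\eps Z_\eps)$ on $\Omega$. Lemma \ref{lem blocks}(2) and \eqref{eq scaling} give $H(\cdot+\eps Z_\eps)\simeq0$. Since $P\ell_1$ is smooth, \eqref{eq scales} yields
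\[
v(\cdot+\eps Z_\eps)-P\ell_{c\eps}\simeq\int_{c\eps}^1\rho^k\,h_{\eps,\rho}(\cdot/\rho)\,\frac{\d\rho}\rho,\qquad h_{\eps,\rho}=h-h\Big(\cdot+\frac\eps\rho Z_\eps\Big).
\]
The function $h_{\eps,\rho}$ vanishes outside $B_{1+c^{-2}}$, and its $C^{k+4}$-norm is at most $C\eps/\rho$. The Barron norm of the integral is therefore at most $C\int_{c\eps}^1\eps\rho^{-2}\d\rho\leq C$.
\end{proof}

\section{Exact approximation rates on a half-space}\label{sec rates}

\subsection{An explicit representation formula}
Lemma \ref{lem shift} gives no information on the constant in front of $|\log\eps|$. We now obtain the constant $2$ for $P=(\omega_{\phi_0}\cdot X)^k$, where $\phi_0\in\R$ is fixed. For $0<\eps\leq1$, define
\begin{gather*}
q(\phi)=\prod_{n=1}^{k+1}\big(\sin^2\phi+n^2\cos^2\phi\big),\qquad a(\phi)=\frac{q(\phi_0)}{q(\phi)}\cos^k(\phi-\phi_0),\\
\delta(\phi)=\sqrt{\tan^2(\phi-\phi_0)+4\eps},\qquad \beta_\pm(\phi)=\frac{\tan(\phi-\phi_0)\pm\delta(\phi)}2 .
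\end{gather*}
Consider the following network, which has two neurons for each direction:
\begin{equation}\label{eq network}
N_{\phi_0,\eps}(X)=\int_{-\pi/2}^{\pi/2}\frac{a(\phi)}{\delta(\phi)}\Big[\sigma_k\big(\omega_\phi\cdot X+\beta_+\cos\phi\big)-\sigma_k\big(\omega_\phi\cdot X+\beta_-\cos\phi\big)\Big]\d\phi .
\end{equation}
The numbers $\beta_\pm$ are the preimages of $\tan(\phi-\phi_0)$ under the map $\beta\mapsto\beta-\eps/\beta$, a classical substitution in the theory of definite integrals \cite{Boo57}.

\begin{proposition}\label{prop network}
We have $N_{\phi_0,\eps}\simeq-(\omega_{\phi_0}\cdot X)^k\,\ell_\eps$ and
\begin{equation}\label{eq mass}
\int_{-\pi/2}^{\pi/2}\frac{|a|}\delta\,(1+\delta)^k\d\phi\leq\log\frac1\eps+C .
\end{equation}
In particular, $\|N_{\phi_0,\eps}\|_{\B_k(\R^2)}\leq2\log(1/\eps)+C$.
\end{proposition}

\begin{proof}
{\bf Step 1. Size of the coefficients.} We claim that $|a|(1+\delta)^k\leq1+C\delta$. The function $|a|$ is $\pi$-periodic and Lipschitz continuous, $|a(\phi_0)|=1$, and $\operatorname{dist}(\phi-\phi_0,\pi\Z)\leq\delta$. This gives the claim where $\delta\leq1$. Where $\delta\geq1$, it follows from the bound $|\cos(\phi-\phi_0)|(1+\delta)\leq4$. By periodicity,
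\[
\int_{-\pi/2}^{\pi/2}\frac{\d\phi}{\delta}\leq\int_{-\pi/2}^{\pi/2}\frac{\d\psi}{\sqrt{\psi^2+4\eps}}=2\operatorname{arsinh}\frac\pi{4\sqrt\eps}\leq\log\frac1\eps+C .
\]
This proves \eqref{eq mass}. The bound on the Barron norm follows since $|\beta_\pm|\leq\delta$.

{\bf Step 2. A complex integral.} Let $F(\zeta)=\zeta^k\big(1+\frac i\pi\log\zeta\big)$ with $\arg\zeta\in[0,\pi]$ and $F(0)=0$. This function is holomorphic on $\CC_+$ and continuous on its closure. It satisfies $|F(\zeta)|\leq C(1+|\zeta|)^{k+1/2}$, and $\Re F=\sigma_k$ on $\R$. Set
\[
\Theta(t)=\frac{t\cos\phi_0-\sin\phi_0}{\cos\phi_0+t\sin\phi_0},\qquad A(t)=q(\phi_0)\,\frac{(\cos\phi_0+t\sin\phi_0)^k}{\prod_{n=1}^{k+1}(t^2+n^2)} .
\]
The M\"obius map $\Theta$ is real with determinant one, so it is an automorphism of $\CC_+$. Under the substitution $t=\tan\phi$,
\begin{equation}\label{eq substitution}
\Theta(t)=\tan(\phi-\phi_0),\qquad A(t)\d t=a(\phi)\cos^k\phi\d\phi,\qquad (x+ty)\cos\phi=\omega_\phi\cdot X .
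\end{equation}
Let $\beta_1,\beta_2$ be the roots of $\beta^2-\Theta(t)\beta-\eps=0$. They are real and distinct if $\Theta(t)$ is real. If $t\in\CC_+$, both lie in $\CC_+$, because
\[
\Im\Theta(t)=\Im\big(\beta_j-\eps/\beta_j\big)=\big(1+\eps|\beta_j|^{-2}\big)\Im\beta_j .
\]
For fixed $X\in\R^2_+$ we can therefore define
\[
\Psi(t)=A(t)\,\frac{F(x+ty+\beta_1)-F(x+ty+\beta_2)}{\beta_1-\beta_2}.
\]
By \eqref{eq substitution} and the homogeneity of $\sigma_k$, we have $N_{\phi_0,\eps}(X)=\int_\R\Re\Psi(t)\d t$.

The difference quotient is symmetric in $\beta_1,\beta_2$. It is thus single-valued and holomorphic on $\CC_+$, except possibly at the point where $\Theta(t)=2i\sqrt\eps$. There the double root lies in $\CC_+$, so the quotient stays bounded and the singularity is removable. Hence $\Psi$ is meromorphic on $\CC_+$, with at most simple poles at $t=in$ for $n=1,\dots,k+1$. It is continuous up to the real axis, except possibly at the pole of $\Theta$.

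Outside a compact subset of $\CC_+$ we have $|\beta_1-\beta_2|=|\Theta^2+4\eps|^{1/2}\geq c\,(1+|\Theta|)$ and $|\beta_j|\leq1+|\Theta|$, so that
\[
|\Psi(t)|\leq C\,|A(t)|\,\frac{(1+|t|+|\Theta(t)|)^{k+1/2}}{1+|\Theta(t)|}.
\]
In these estimates only, the constants may depend on $\eps$ and $X$. Near a finite pole of $\Theta$ we have $A=O(|\Theta|^{-k})$, so $\Psi$ tends to zero there. As $|t|\to\infty$ we have $A=O(|t|^{-k-2})$ and $\Theta=O(|t|)$, so $\Psi=O(|t|^{-3/2})$. The residue theorem on large half-discs now gives
\begin{equation}\label{eq residues}
N_{\phi_0,\eps}(X)=\Re\Big(2\pi i\sum_{n=1}^{k+1}\Res_{t=in}\Psi\Big).
\end{equation}

{\bf Step 3. The residues.} At $t=in$, label the roots so that $\beta_1=\Theta(in)+O(\eps)$ and $\beta_2=-\eps/\beta_1$ as $\eps\to0$. Then
\[
2\pi i\Res_{t=in}\Psi=\lambda_{n,\eps}\big[F(x+iny+\beta_1)-F(x+iny+\beta_2)\big].
\]
Here $\lambda_{n,\eps}=\lambda_n+O(\eps)$ does not depend on $X$, and $\lambda_n=2\pi i\Res_{t=in}(A/\Theta)$.

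Since $\Theta(in)\in\CC_+$, the first term is smooth on a fixed neighborhood of $\overline\Omega$, with bounds that are uniform for small $\eps$. Its real part is thus $\simeq0$.

For the second term, note that $\log(x+iny)-\log r$ is smooth and homogeneous of degree zero on $\overline{\R^2_+}\setminus\{0\}$. So for each $\lambda\in\CC$ the function $\Re[\lambda F(x+iny)]$ belongs to $\Sk$, and its logarithm has the coefficient $\Re[\frac{i\lambda}\pi(x+iny)^k]$. Adding $\beta_2$ to the argument of $F$ translates $X$ by $\eps Z_\eps$, where $Z_\eps=\eps^{-1}(\Re\beta_2,\frac1n\Im\beta_2)$. As $\beta_2/\eps\to-1/\Theta(in)\in\CC_+$, the vectors $Z_\eps$ converge to a point of $\R^2_+$. We apply Lemma \ref{lem shift} for $\lambda=1$ and $\lambda=i$ and take linear combinations. This gives
\[
\Re\big[\lambda_{n,\eps}F(x+iny+\beta_2)\big]\simeq\Re\Big[\frac{i\lambda_{n,\eps}}\pi(x+iny)^k\Big]\ell_\eps\simeq\Re\Big[\frac{i\lambda_n}\pi(x+iny)^k\Big]\ell_\eps,
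\]
where the last step changes the function by $O(\eps|\log\eps|)$ in $\B_k(\Omega)$. Inserting this into \eqref{eq residues}, we find
\[
N_{\phi_0,\eps}\simeq\tilde P\,\ell_\eps,\qquad \tilde P(X)=2\Re\sum_{n=1}^{k+1}\Res_{t=in}\frac{A(t)(x+ty)^k}{\Theta(t)} .
\]

{\bf Step 4. The polynomial.} The rational differential $A(t)(x+ty)^k\,\Theta(t)^{-1}\d t$ has real coefficients. Hence $\tilde P(X)$ is the sum of its residues at all non-real points. Near any point of $\R\cup\{\infty\}$ we may use $\phi$ as a local coordinate, and by \eqref{eq substitution} the differential becomes
\[
a(\phi)\,(\omega_\phi\cdot X)^k\cot(\phi-\phi_0)\d\phi .
\]
The only possible pole on $\R\cup\{\infty\}$ is thus $t=\tan\phi_0$, with residue $(\omega_{\phi_0}\cdot X)^k$. The residues on the Riemann sphere sum to zero, so $\tilde P(X)=-(\omega_{\phi_0}\cdot X)^k$.
\end{proof}

\subsection{Lower bounds}
The lower bound uses only the weights of a network, not its biases.

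\begin{lemma}\label{lem lower}
Let $v=P\log r+H\in\Sk$ with $P\neq0$, and let $\kappa>0$ and $\rho>0$. There exists $c>0$ such that the following holds for all $s\geq0$.
\begin{enumerate}
\item If $f=f_\mu$ and $\int|w|^k\d|\mu|\leq s$, then $\|v-f\|_{W^{m,p}(B_\rho^+)}\geq c\,\exp\big(-\frac{\kappa s}{2\|P\|_*}\big)$.
\item If $k=1$ and $f$ is $s$-Lipschitz, then $\|v-f\|_{W^{m,p}(B_\rho^+)}\geq c\,\exp\big(-\frac{\kappa s}{\|P\|_*}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q$ from Lemma \ref{lem nuclear}(1). Fix $\eta\in C_c^\infty(B_1^+)$ with $\eta\geq0$ and $\int\eta=1$, and put $\eta_\eps=\eps^{-2}\eta(\cdot/\eps)$. With $Y=(\rho/2,0)$ and $\eps\leq\rho/4$, define
\[
\Lambda_\eps(f)=\frac1{k!}\big\langle Q(\partial)f,\ \eta_\eps(\cdot-Y)+\eta_\eps(\cdot+Y)-2\eta_\eps\big\rangle .
\]
The test function has compact support in $B_\rho^+$.

{\bf Step 1. Networks.} In the sense of distributions, $Q(\partial)f_\mu=k!\int Q(w)\chi_{w,b}\d\mu$, where $\chi_{w,b}$ is the indicator function of $\{w\cdot X+b>0\}$. This function takes the values $0$ and $1$ and is monotone along every line. Therefore
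\[
\big|\chi_{w,b}(X+Y)+\chi_{w,b}(X-Y)-2\chi_{w,b}(X)\big|\leq1,
\]
and $|\Lambda_\eps(f_\mu)|\leq\int|Q(w)|\d|\mu|\leq s$.

{\bf Step 2. The singular function.} We have $r\leq\eps$ on the support of $\eta_\eps$, and $\rho/4\leq r\leq\rho$ on the supports of its two translates. By \eqref{eq Qv}, $\Lambda_\eps(v)\geq2\|P\|_*\log(1/\eps)-C_1$.

{\bf Step 3. The error.} We claim that $|\Lambda_\eps(h)|\leq C_2\,\eps^{-\kappa}\|h\|_{W^{m,p}(B^+_\rho)}$ for all $h$. If $m\leq k$, move $k-m$ derivatives to the test function. The claim follows from H\"older's inequality, since $\|\nabla^{k-m}\eta_\eps\|_{L^{p'}}=C\eps^{-\kappa}$ for the conjugate exponent $p'$. The only other case with $\kappa>0$ is $m=k+1$ and $p<2$. It reduces to the previous one through the Sobolev embedding $W^{k+1,p}\hookrightarrow W^{k,2/\kappa}$, which preserves $\kappa$.

{\bf Step 4. Conclusion.} Together, the three steps give
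\[
s\geq2\|P\|_*\log(1/\eps)-C_1-C_2\,\eps^{-\kappa}\|v-f\|_{W^{m,p}(B_\rho^+)} .
\]
Define $\eps$ by $2\|P\|_*\log(1/\eps)=s+C_1+1$. After enlarging $C_1$, we have $\eps\leq\rho/4$ for all $s\geq0$. Then $\|v-f\|_{W^{m,p}(B_\rho^+)}\geq\eps^\kappa/C_2$, which proves (1).

For (2), use $\Lambda_\eps'(f)=-\langle Q(\partial)f,\eta_\eps\rangle$ instead. Now $Q(\partial)$ is the derivative along a vector of length at most one, so $|\Lambda'_\eps(f)|\leq s$. By \eqref{eq Qv}, $\Lambda'_\eps(v)\geq\|P\|_*\log(1/\eps)-C_1$. Steps 3 and 4 apply with $\|P\|_*$ in place of $2\|P\|_*$.
\end{proof}

\subsection{The exact rate in the half-plane}
For $v=P\log r+H\in\Sk$, we define two approximants:
\[
v^\eps=P\ell_\eps+H,\qquad \tilde v^\eps=\sum_{j=1}^{k+3}(-1)^{j+1}\binom{k+3}j\,v(\cdot+j\eps e_2).
\]
The first agrees with $v$ outside $B_\eps$ and wherever $P$ vanishes. The second is a Richardson extrapolation of translates of $v$. It solves every homogeneous linear equation with constant coefficients which $v$ solves in $\R^2_+$.

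\begin{theorem}\label{thm main}
Let $v=P\log r+H\in\Sk$ with $P\neq0$, and assume that $\kappa=k-m+2/p>0$. There exist $c,C,\eps_0>0$, depending on $v,m,p$ and $R$, with the following properties.
\begin{enumerate}
\item For $\eps\in(0,\eps_0]$ and $f\in\{v^\eps,\tilde v^\eps\}$,
\[
\|f\|_{\B_k(\Omega)}\leq2\|P\|_*\log\frac1\eps+C,\qquad\|v-f\|_{W^{m,p}(\R^2_+)}\leq C\eps^\kappa .
\]
\item For all $s\geq0$,
\[
c\,\exp\Big(-\frac{\kappa s}{2\|P\|_*}\Big)\leq E(v,s)\leq C\,\exp\Big(-\frac{\kappa s}{2\|P\|_*}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1. Barron norms.} Write $P=\sum_jc_j(\omega_{\phi_j}\cdot X)^k$ as a finite sum with $\sum_j|c_j|=\|P\|_*$. Lemma \ref{lem blocks}(2) gives $v^\eps\simeq P\ell_\eps$. The coefficients in $\tilde v^\eps$ sum to one, so Lemma \ref{lem shift} gives $\tilde v^\eps\simeq P\ell_\eps$. By Proposition \ref{prop network},
\begin{equation}\label{eq decomposition}
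v^\eps\simeq\tilde v^\eps\simeq-\sum_jc_j\,N_{\phi_j,\eps},
\end{equation}
and the right hand side has Barron norm at most $2\|P\|_*\log(1/\eps)+C$.

{\bf Step 2. Errors.} The function $\psi=v-v^1=P\,(\log r-\ell(r))$ vanishes outside $B_1$. It lies in $W^{m,p}(\R^2_+)$ because $\kappa>0$, and $v-v^\eps=\eps^k\psi(\cdot/\eps)$.

Up to sign, $\tilde\psi=v-\tilde v^1$ is the difference of $v$ of order $k+3$ with step $e_2$. The derivatives of $v$ of order $k+3+j$ are homogeneous of degree $-3-j$, and $|X+te_2|\geq|X|$ for $X\in\R^2_+$ and $t\geq0$. Hence $|\nabla^j\tilde\psi|\leq Cr^{-3-j}$. Since $v\in W^{m,p}(B_1^+)$ and $\tilde v^1$ is smooth on $\overline{\R^2_+}$, we conclude that $\tilde\psi\in W^{m,p}(\R^2_+)$. Moreover $v(\eps X)=\eps^k\big(v(X)+P(X)\log\eps\big)$, and differences of order $k+3$ annihilate $P$. So $v-\tilde v^\eps=\eps^k\tilde\psi(\cdot/\eps)$.

In both cases, scaling gives $\|\nabla^j(v-f)\|_{L^p(\R^2_+)}=C_j\,\eps^{k-j+2/p}\leq C_j\,\eps^\kappa$ for $j\leq m$. This proves (1).

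{\bf Step 3. Best approximation.} For large $s$, the upper bound in (2) follows from (1) by solving $2\|P\|_*\log(1/\eps)+C=s$ for $\eps$. For the remaining values of $s$, take $f=0$. The lower bound is Lemma \ref{lem lower}(1).
\end{proof}

\begin{corollary}\label{cor uk}
The estimate \eqref{eq main} holds for all $k\geq1$ and all $m,p$ with $\kappa>0$. For large $s$ it remains true if the infimum in \eqref{eq error} is restricted to functions with boundary values $\sigma_k(x)$, or to functions which are harmonic in $\Omega$.
\end{corollary}

\begin{proof}
For $v=u_k$ we have $P=-\frac1\pi\Im z^k$, so $2\|P\|_*=2^k/\pi$ by Lemma \ref{lem nuclear}(2). Since $P$ vanishes on $\partial\R^2_+$, the function $v^\eps$ has boundary values $\sigma_k(x)$. The function $\tilde v^\eps$ is harmonic.
\end{proof}

For instance, the exponent is $\pi k\,2^{-k}$ in $H^1$, the natural norm for the Deep Ritz method. In $H^2$, which controls the strong residual, it is $\pi(k-1)\,2^{-k}$ for $k\geq2$.

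\begin{remark}
The upper bounds charge a neuron $(|w|+|b|)^k$ and the lower bounds only $|w|^k$. Theorem \ref{thm main} therefore holds for every convention in between, including the weight $\sqrt{|w|^2+b^2}$ used for $k=1$ in \cite{Woj26}. If $m\leq k$ and $\kappa>0$, a neuron depends continuously on $(w,b)\in\Sigma$ as an element of $W^{m,p}(\Omega)$. In this case \eqref{eq error} is also the infimum over finite networks with $\sum_i|a_i|(|w_i|+|b_i|)^k\leq s$.
\end{remark}

\begin{example}[Neumann data]
Let $F$ be as in the proof of Proposition \ref{prop network}. The harmonic function $v=\frac1k\Im F(z)$ satisfies $\partial_yv=\sigma_{k-1}(x)$ on $\partial\R^2_+\setminus\{0\}$, where $\sigma_0$ is the Heaviside function. Here $P=\frac1{k\pi}\Re z^k$, and the exponent is $k\pi2^{-k}\kappa$.
\end{example}

\begin{example}[Clamped plate]
Let $k=3$. The function $v=u_3-y\,\partial_yu_3$ is biharmonic, with $v=\sigma_3(x)$ and $\partial_yv=0$ on $\partial\R^2_+$. Here $P=-\frac2\pi y^3$ and $\|P\|_*=2/\pi$. The exponent is $\pi\kappa/4$, twice that of the harmonic function $u_3$.
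\end{example}

\subsection{General boundary data in any dimension}
In this subsection $d\geq2$ is arbitrary, $\Omega=B_R^+\subseteq\R^d$ has volume $|\Omega|$, and $\gamma=\pi2^{-k}\kappa$. As in \cite{VW24}, we superpose planar solutions. The point is that doing so does not increase the constant in front of the logarithm.

For $M>0$, let $\mathcal U_M$ be the set of all $u\in C^0(\overline{B_{2R}^+})$ which are harmonic in $B_{2R}^+$, satisfy $|u|\leq M$, and whose restriction to the flat part of the boundary has $\B_k$-norm at most one.

\begin{theorem}\label{thm data}
Assume that $\kappa>0$.
\begin{enumerate}
\item There exist $s_0$ and $C$, depending on $k,m,p,R$ but not on $d$, with the following property. If $\|g\|_{\B_k(\R^{d-1})}\leq1$, then \eqref{eq pde} has a solution $u$ such that for every $s\geq s_0$ there is a function $f$ with
\[
f=g\text{ on }\partial\R^d_+,\qquad\|f\|_{\B_k(\Omega)}\leq s,\qquad\|u-f\|_{W^{m,p}(\Omega)}\leq C\,\big(d\,|\Omega|\big)^{1/p}\,e^{-\gamma s}.
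\]
\item Let $M\geq\sup_{x\in B_{2R}^+}|u_k(x_1,x_d)|$. With constants which may also depend on $d$ and $M$, we have for all large $s$ that
\[
c\,e^{-\gamma s}\leq\sup_{u\in\mathcal U_M}E(u,s)\leq C\,e^{-\gamma s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1. Superposition.} Write $g=f_\mu$, where $\mu$ is a measure on $\Sigma\subseteq\R^{d-1}\times\R$ of total variation at most one. Let $v=u_k$ and define
\[
T_{w,b}\,x=\big(w\cdot\hat x+b,\ |w|\,x_d\big),\qquad u_\mu=\int_\Sigma v\circ T_{w,b}\d\mu,\qquad f=\int_\Sigma v^\eps\circ T_{w,b}\d\mu .
\]
Each $v\circ T_{w,b}$ is harmonic, so $u_\mu$ is harmonic by the mean value property. Both $u_\mu$ and $f$ are continuous on $\overline{\R^d_+}$ and equal $g$ on the boundary.

We have $|T_{w,b}\,x|\leq|w|R+|b|\leq R$ on $\Omega$, so $T_{w,b}$ maps $\Omega$ into the closed half-disc of radius $R$. Composing an affine function $\xi\cdot X+\xi_0$ with $T_{w,b}$ yields an affine function with a weight of length $|\xi||w|$ and the bias $\xi_1b+\xi_0$. These satisfy
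\begin{equation}\label{eq contraction}
|\xi||w|+|\xi_1b+\xi_0|\leq|\xi|+|\xi_0| .
\end{equation}
Thus composition with $T_{w,b}$ does not increase the Barron norm. Theorem \ref{thm main}(1) gives
\[
\|f\|_{\B_k(\Omega)}\leq\frac{2^k}\pi\log\frac1\eps+C .
\]

{\bf Step 2. The error.} Let $\eps\leq\min\{\eps_0,1/2\}$. If $|w|\leq1/(4R)$, then $|w\cdot\hat x+b|\geq1-|w|-|w|R\geq1/2$ on $\Omega$, so $(v-v^\eps)\circ T_{w,b}$ vanishes on $\Omega$.

Otherwise, rotate $\hat x$ so that $w=|w|e_1$. The function then depends only on $(x_1,x_d)$. A ball of radius $R$ in $\R^{d-2}$ has volume $V=d\,|\Omega|/(\pi R^2)$, with $V=1$ for $d=2$. Hence, for $j\leq m$,
\[
\big\|\nabla^j\big((v-v^\eps)\circ T_{w,b}\big)\big\|_{L^p(\Omega)}\leq V^{1/p}\,|w|^{j-2/p}\,\|\nabla^j(v-v^\eps)\|_{L^p(\R^2_+)}\leq C\,(4R)^2\,V^{1/p}\eps^\kappa .
\]
Integrating with respect to $|\mu|$ and choosing $\eps$ as in Theorem \ref{thm main} proves (1) with $u=u_\mu$.

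{\bf Step 3. Arbitrary solutions.} Given $u\in\mathcal U_M$, let $\mu$ represent its values on the flat part of the boundary. The difference $u-u_\mu$ vanishes there and is bounded by $2M$ on $B_{2R}^+$. By odd reflection it extends to a harmonic function on $B_{2R}$. Its derivatives of any fixed order on $B_{3R/2}$ are thus bounded independently of $u$.

By \cite[Theorem 2.8]{VW24}, $\|h\|_{\B_k(B_R)}\leq C\|h\|_{H^t(\R^d)}$ for $t>k+1+d/2$. After a cut-off, this shows that $\|u-u_\mu\|_{\B_k(\Omega)}\leq C_0$ with $C_0$ independent of $u$. So $E(u,s)\leq E(u_\mu,s-C_0)$, and the upper bound in (2) follows from (1).

{\bf Step 4. The lower bound.} The function $u(x)=u_k(x_1,x_d)$ belongs to $\mathcal U_M$. For $d=2$ the claim is Corollary \ref{cor uk}, so let $d\geq3$ and $\|f\|_{\B_k(\Omega)}\leq s$. Fix $x''=(x_2,\dots,x_{d-1})$ with $|x''|<R/2$. The corresponding slice of $\Omega$ contains the half-disc of radius $R/2$. On this slice, $f$ is a planar network whose weights $(w_1,w_d)$ are no longer than the original ones. Lemma \ref{lem lower}(1) bounds the error on the slice from below by $ce^{-\gamma s}$, with $c$ independent of $x''$. Fubini's theorem completes the proof.
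\end{proof}

\subsection{Networks with several hidden layers}
We now take $k=1$ and write $\sigma=\sigma_1$. Let $\K_0$ be the set of affine functions $w\cdot x+b$ with $|w|+|b|\leq1$. For $L\geq1$, let $\K_L$ be the closed convex hull in $C^0(\overline\Omega)$ of
\[
\{\pm\,\sigma\circ h : h\in\K_{L-1}\}.
\]
Up to the choice of norm in the first layer, these are the unit balls of the tree-like spaces of \cite{EW20a}, which describe ReLU networks with $L$ hidden layers and bounded path norm.

The set $\K_1$ is the unit ball of $\B_1(\Omega)$. Every element of $\K_L$ is $1$-Lipschitz, and $\K_L\subseteq\K_{L+1}$ for $L\geq1$ because $\sigma\circ\sigma=\sigma$. We set
\[
E_L(v,s)=\inf\big\{\|v-f\|_{W^{m,p}(\Omega)} : f\in s\,\K_L\big\},
\]
so that $E_1=E$. Advantages of a second hidden layer have been established for certain variational problems \cite{RW26} and for norm-constrained approximation of H\"older functions \cite{Mai26}. In our setting, the advantage can be computed exactly.

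\begin{theorem}\label{thm depth}
Let $v=P\log r+H\in\mathcal S_1$ with $P\neq0$, and assume that $\kappa>0$. There exist $c,C>0$ such that for all $L\geq2$ and $s\geq0$,
\[
c\,\exp\Big(-\frac{\kappa s}{\|P\|_*}\Big)\leq E_L(v,s)\leq C\,\exp\Big(-\frac{\kappa s}{\|P\|_*}\Big).
\]
In particular, $E_L(u_1,s)$ is of exact order $e^{-\pi\kappa s}$ for every $L\geq2$, while $E_1(u_1,s)$ is of exact order $e^{-\pi\kappa s/2}$.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem lower}(2). For the upper bound it suffices to take $L=2$. For real numbers $b_-\leq b_+$ and $t$, we have
\[
\sigma(t+b_+)-\sigma(t+b_-)=\sigma\big(b_+-b_--\sigma(-t-b_-)\big).
\]
The two neurons which share a direction in \eqref{eq network} can thus be replaced by a single path through two layers:
\[
N_{\phi_0,\eps}=\int_{-\pi/2}^{\pi/2}\frac a\delta\;\sigma\circ h_\phi\d\phi,\qquad h_\phi(X)=\delta\cos\phi-\sigma\big(-\omega_\phi\cdot X-\beta_-\cos\phi\big).
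\]
Since $\|h_\phi\|_{\B_1(\Omega)}\leq1+2\delta$, we have $\sigma\circ h_\phi\in(1+2\delta)\K_2$. By \eqref{eq mass} and the boundedness of $a$,
\[
\int_{-\pi/2}^{\pi/2}\frac{|a|}\delta(1+2\delta)\d\phi\leq\log\frac1\eps+C .
\]
As $\K_2$ is closed, convex and symmetric, it follows that $N_{\phi_0,\eps}\in(\log(1/\eps)+C)\,\K_2$. From \eqref{eq decomposition} and $\K_1\subseteq\K_2$ we obtain $v^\eps\in(\|P\|_*\log(1/\eps)+C)\,\K_2$ for small $\eps$. We conclude as in Step 3 of the proof of Theorem \ref{thm main}.
\end{proof}

\begin{remark}
By \eqref{eq contraction} and induction, composition with $T_{w,b}$ maps the planar class $\K_L$ into its $d$-dimensional counterpart. Slices of $s$-Lipschitz functions are $s$-Lipschitz. For $k=1$ and $L\geq2$, the proof of Theorem \ref{thm data} therefore gives the same statements for $s\,\K_L$ and $E_L$, with $2\gamma$ in place of $\gamma$.
\end{remark}

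\section{Open Questions and Limitations}\label{sec open}

Our bounds determine $E(u_k,s)$ up to a constant factor. We do not know whether $e^{\gamma s}E(u_k,s)$ converges as $s\to\infty$. We have also not studied how the rate changes when the width of the network is limited along with its coefficients.

Theorem \ref{thm data} identifies the worst case among boundary data of unit norm. Smoother data can be approximated faster, and it would be interesting to read off the rate for an individual function $g$ from its singularities.

All of our results concern a flat piece of boundary. On the rectangles considered in \cite{Woj26}, the solution can have singularities on several sides and at the corners. One neuron may then help to resolve more than one of them, and the exact exponent remains open.

\appendix

\section{Proof of Lemma \ref{lem blocks}: Smooth and homogeneous Barron functions}\label{app blocks}

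\begin{proof}[Proof of Lemma \ref{lem blocks}]
{\bf Smooth functions.} Fourier inversion in polar coordinates gives
\[
f(X)=\int_0^\pi G_\phi(\omega_\phi\cdot X)\d\phi,\qquad G_\phi(t)=\frac1{(2\pi)^2}\int_\R|\xi|\,\hat f(\xi\omega_\phi)\,e^{i\xi t}\d\xi .
\]
Assume that $\|f\|_{C^{k+4}}\leq1$. Since $f$ is supported in $B_\rho$, the derivatives of $\hat f$ of order at most $k+3$ are bounded by $C(1+|\cdot|)^{-k-4}$. For $0\leq j\leq k+1$, the function $\xi^j|\xi|\hat f(\xi\omega_\phi)$ and its distributional derivatives up to order $j+2$ are therefore measures of mass at most $C$. This implies
\[
|G_\phi^{(j)}(t)|\leq C(1+|t|)^{-j-2}.
\]
Apply Taylor's formula about $-T$ and let $T\to\infty$. The polynomial terms tend to zero, and we obtain
\[
G_\phi(t)=\frac1{k!}\int_\R G_\phi^{(k+1)}(b)\,\sigma_k(t-b)\d b,\qquad\int_\R|G_\phi^{(k+1)}(b)|\,(1+|b|)^k\d b\leq C .
\]
Integration in $\phi$ proves (1).

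{\bf Homogeneous functions.} Let $h(t)=H(t,1)$. For $\pm t\geq1$, Taylor expansion of $H(\pm1,\cdot)$ at zero gives
\[
h(t)=|t|^kH(\pm1,1/|t|)=p_\pm(t)+|t|^{-1}\varrho_\pm(1/|t|),
\]
where $p_\pm$ are polynomials of degree at most $k$ and $\varrho_\pm\in C^\infty([0,1])$. Hence $|h^{(k+1)}(t)|\leq C(1+|t|)^{-k-2}$, and
\[
\int_\R|h^{(k+1)}(b)|\,(1+|b|)^k\d b<\infty .
\]
The function $h-\frac1{k!}\int_\R h^{(k+1)}(b)\,\sigma_k(\cdot-b)\d b$ has vanishing derivative of order $k+1$, so it is a polynomial $p_0$ of degree at most $k$. For $y>0$ it follows that
\[
H(x,y)=y^kh(x/y)=y^kp_0(x/y)+\frac1{k!}\int_\R h^{(k+1)}(b)\,\sigma_k(x-by)\d b .
\]
The integral lies in $\B_k(\R^2)$ by the moment bound. The first term is a form. It lies in $\B_k(\R^2)$ because forms are linear combinations of the functions $(\omega\cdot X)^k=\sigma_k(\omega\cdot X)+(-1)^k\sigma_k(-\omega\cdot X)$.
\end{proof}

\end{document}
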